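# Spectrum-Adaptive Low-Rank Communication Compression in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression of model differences lets neighboring workers train a shared model without error buffers or a consensus stepsize. However, the guarantees of PowerGossip (Vogels et al., 2020) and of later compressed gossip methods degrade with the compression ratio, however concentrated the gradients are. We show that one power iteration from a fresh Gaussian start competes with every way of dividing the rank budget among directions, without being told which is best. Under the same assumptions on the losses and the network, this replaces the compression ratio in the consensus and SGD rates by spectral quantities of the problem. Up to constants, the new rates are never worse than those of PowerGossip. When the spectra decay quickly, the convex and non-convex rates are independent of the dimension, even with rank-one messages. For every spectrum, we prove that the drift term cannot be improved by substituting any other one-sided low-rank projection. The exact truncated SVD does not share our bound on the drift.

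## 1 Introduction

Models have grown faster than the links between the devices that train them. When there is no server, every device must repeatedly reconcile its model with those of its neighbors, and it can afford to send only a small part of that model each time.

PowerGossip (Vogels et al., 2020) is a particularly simple way to do this. Two neighbors jointly compute a low-rank approximation of the difference between their weight matrices and move along it. The appeal of low rank is that a few directions tend to carry most of the difference. The theory does not capture this. It covers isotropic random projections that keep a fraction $\delta$ of their input, and it replaces the spectral gap $\rho$ of the network by $\rho\delta$. For rank-one messages and $q\times q$ matrices, this is a loss of a factor $q$ on every problem. Later methods improve the dependence on the network or on the heterogeneity of the data, but their bounds keep this factor.

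In this paper, we let each edge project the difference $D$ onto the range of $DG$, where $G$ is a fresh Gaussian matrix. We prove that this single compressor decreases a whole family of weighted norms at once, one for each allocation of the rank budget. The allocation can therefore be optimized in the analysis, and the algorithm never needs to know it.

This strengthens both theorems of Vogels et al., whose rates correspond to the uniform allocation. For consensus, we replace the dimension by the rank or the nuclear norm of the data. For stochastic optimization, we obtain the rates of uncompressed decentralized SGD with three modified constants, which stay bounded as $\delta\to0$ under spectral decay. We also prove a matching lower bound on the drift term.

## 2 Related work

**Compression in decentralized optimization.** Choco-Gossip (Koloskova et al., 2019) reaches consensus in $O(\delta^{-1}\rho^{-2}\log\frac1\varepsilon)$ rounds, and Vogels et al. (2020) reduce $\rho^{-2}$ to $\rho^{-1}$ for linear projections. The best gossip bound we know is $O(\delta^{-1}\rho^{-1/2}\log\frac1\rho\log\frac1\varepsilon)$, for Ascent-gossip (Yang et al., 2026). For non-convex optimization, CEDAS (Huang and Pu, 2023) and MoTEF (Islamov et al., 2024) remove the heterogeneity assumption with additional model-sized buffers. Up to smoothness and the initial gap, MoTEF needs

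$$O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sigma}{\delta\rho^{5/2}\varepsilon^{3/2}}+\frac1{\delta\rho^3\varepsilon}\Big)$$

rounds. All these bounds grow at least linearly in $1/\delta$, which is unavoidable for worst-case problems and compressors (Huang et al., 2022). Ours pay this factor only to the extent that the spectrum of the problem requires it.

**Compression that uses structure.** ATOMO (Wang et al., 2018) samples singular directions to minimize the variance of a single message. Safaryan et al. (2021) design sparsifiers from known smoothness matrices, and Yue et al. (2023) obtain rates in terms of the trace of the Hessian. These methods aggregate gradient information over all workers at each step. The warm-started power iteration in PowerGossip comes from PowerSGD (Vogels et al., 2019), which can fail to converge (Xie et al., 2025).

**Randomized low-rank approximation.** Our compressor is the classical randomized range finder (Halko et al., 2011). Dereziński and Rebrova (2024) analyze its expected projection. Our weighted inequality was suggested by the expected update $A^2/\operatorname{tr}A$ of randomly pivoted Cholesky (Chen et al., 2025). Its proof compares a projection with an explicit matrix in its range, as in Frieze et al. (2004). Our contribution is the use of all weights simultaneously in gossip, the resulting rates, and the lower bound.

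## 3 Decentralized machine learning

There are $n\ge2$ workers on a connected graph. They minimize a function that is bounded below,

$$f(X)=\frac1n\sum_{i=1}^n f_i(X),\qquad f_i(X)=\mathbb E_{\xi_i}F_i(X,\xi_i),\qquad X\in\mathbb R^{p\times q}.$$

Given a mixing matrix $W$, worker $i$ performs

$$X_i^{t+1}=X_i^t+\frac12\sum_j W_{ij}\,\mathcal C_{ij}^t(X_j^t-X_i^t)-\eta\nabla F_i(X_i^t,\xi_i^t).\tag{1}$$

This is Algorithm 1 of Vogels et al. with the lazy matrix $(I+W)/2$. Each $\mathcal C_{ij}^t=\mathcal C_{ji}^t$ is a linear map, which we allow to depend on the current models and on the past. Stochastic gradients are unbiased. The samples of round $t$ are independent of each other, of the past, and of that round's compressors. We write $\mathbb E_t$ for the expectation given everything before round $t$.

Norms without a subscript are Frobenius norms. For tuples $\mathbf X=(X_1,\dots,X_n)$, inner products and squared norms are averaged over the workers. The mean model is $\bar X^t$, and the *disagreement* is $\Delta^t=(X_i^t-\bar X^t)_i$.

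We fix a rank $1\le k\le r:=\min(p,q)$ and put $\delta=k/r$.

## 4 Algorithm

We call update (1) with the following compressor *RangeGossip*.

> **Algorithm 1: Rank-$k$ compression on edge $\{i,j\}$**
>
> 1. From a shared seed, draw a fresh $G\in\mathbb R^{q\times k}$ with independent standard normal entries.
> 2. Exchange $X_iG$ and $X_jG$. Both workers compute the same orthonormal basis $U$ of the range of $(X_j-X_i)G$.
> 3. Exchange $U^\top X_i$ and $U^\top X_j$.
> 4. Return $\mathcal C(X_j-X_i)=UU^\top(X_j-X_i)$.

For $k=1$, this is the two-step PowerGossip compressor with its stored vector replaced by a fresh one.

### 4.1 Properties

**Communication and memory.** A round sends at most $k(p+q)\le2\delta pq$ numbers in each direction of an edge. Only the model and the seeds persist between rounds. The compressor has no parameter other than $k$.

**Implicit importance sampling.** The following intuition is not used in the proofs. Suppose direction $j$ is averaged with frequency $P_j$, where $\sum_jP_j=1$. Noise of variance $s_j$ then leaves a squared disagreement proportional to $s_j/P_j$, and a constant drift $b_j$ leaves one proportional to $b_j^2/P_j^2$. The best frequencies are $P_j\propto s_j^{1/2}$, as in broadcast scheduling (Ammar and Wong, 1985), and $P_j\propto b_j^{2/3}$, respectively.

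In both cases, the best frequency of a direction is proportional to its squared disagreement. A Gaussian probe weights directions in roughly this way. An isotropic projection ignores their sizes, while the SVD attends only to the largest.

## 5 Theoretical analysis

### 5.1 Assumptions and setup

**Weights.** A *weight* is a symmetric $q\times q$ matrix with $0\prec P\preceq I$. It defines $\langle A,B\rangle_P=\operatorname{tr}(AP^{-1}B^\top)$ and the norm $\|\cdot\|_P$. Let $\mathcal P_k$ be the set of weights whose $r$ largest eigenvalues sum to at most $k$. These are the allocations of the rank budget, and $\delta I\in\mathcal P_k$ is the uniform one.

**Loss functions.** For a weight $P$, define

$$\begin{aligned}
L_P&=\sup_{i,\,X\ne Y}\frac{\|(\nabla f_i(X)-\nabla f_i(Y))P^{-1}\|}{\|X-Y\|},\\
\sigma_P^2&=\frac1n\sum_i\sup_X\mathbb E\|\nabla F_i(X,\xi_i)-\nabla f_i(X)\|_P^2,\\
\zeta_P^2&=\sup_X\frac1n\sum_i\|(\nabla f_i(X)-\nabla f(X))P^{-1}\|^2.
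\end{aligned}$$

At $P=I$ these are the usual constants $L,\sigma^2,\zeta^2$. We need only the assumptions of Vogels et al.

- **(A1)** In the convex cases, $f$ has a minimizer $X^\star$, and for some $\mu\ge0$ and all $i,X$,
$$\langle\nabla f_i(X),X-X^\star\rangle\ge f_i(X)-f_i(X^\star)+\tfrac\mu2\|X-X^\star\|^2.$$
- **(A2)** $L<\infty$.
- **(A3)** $\sigma,\zeta<\infty$.

Let $L_\star,\sigma_\star,\zeta_\star$ be the infima of $L_P,\sigma_P,\zeta_P$ over $\mathcal P_k$, each taken separately. Since $P\preceq I$ and $\delta I\in\mathcal P_k$,

$$L\le L_\star\le\frac L\delta,\qquad\sigma\le\sigma_\star\le\frac{\sigma}{\sqrt\delta},\qquad\zeta\le\zeta_\star\le\frac\zeta\delta.\tag{2}$$

**Communication network.**

- **(A4)** $W$ is symmetric, nonnegative, doubly stochastic and supported on the graph, including self-links. Its second largest eigenvalue $\lambda_2$ satisfies $\gamma:=(1-\lambda_2)/2>0$.

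The gap $\rho=1-\max_{j\ge2}\lambda_j^2$ used by Vogels et al. satisfies $\rho/4\le\gamma\le1$.

**Compression operators.**

- **(A5)** The compressors are *$P$-accurate* if each $\mathcal C_{ij}^t$ is an orthogonal projection for both $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_P$, and
$$\mathbb E_t\|\mathcal C_{ij}^t(D)\|_P^2\ge\tfrac13\|D\|^2\qquad\text{for }D=X_j^t-X_i^t.$$

Random orthogonal projections with mean $\delta I$, as analyzed by Vogels et al., are $\delta I$-accurate. Algorithm 1 is accurate for all allocations at once.

**Lemma 1 (One compressor for all weights).** *Let $P$ be a weight whose $\operatorname{rank}(D)$ largest eigenvalues sum to at most $k$. Algorithm 1 satisfies*

$$\mathbb E\|\mathcal C(D)\|_P^2\ge\frac{k}{2k+1}\|D\|^2.$$

*In particular, it is $P$-accurate for every $P\in\mathcal P_k$.*

### 5.2 Convergence rates

**Compressed consensus.** We first run (1) with $\eta=0$ from arbitrary initial matrices.

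**Theorem 1.** *Under (A4), $P$-accurate compressors preserve the mean and satisfy*

$$\mathbb E_t\|\Delta^{t+1}\|_P^2\le\|\Delta^t\|_P^2-\frac\gamma3\|\Delta^t\|^2.\tag{3}$$

*For RangeGossip, (3) holds for every $P\in\mathcal P_k$. Moreover, with $M=\frac1n\sum_i(\Delta_i^0)^\top\Delta_i^0$ and $m=\max\{k,\min\{p,\operatorname{rank}M\}\}$,*

$$\mathbb E\|\Delta^T\|^2\le\min\Big\{\Big(1-\frac{\gamma k}{3m}\Big)^T\operatorname{tr}M,\ \ \frac{3}{\gamma(T+1)}\Big(\operatorname{tr}M+\frac{(\operatorname{tr}M^{1/2})^2}{k}\Big)\Big\}.$$

As $m\le r$, the first bound always gives the rate $1-\Omega(\rho\delta)$ of Vogels et al., and it is faster by a factor $r/m$ on low-rank data. The second bound applies to full-rank data and does not involve the dimensions.

**Compressed optimization.** All workers now start from the same $X^0$. Put $F_0=f(X^0)-\inf f$ and $R_0=\|X^0-X^\star\|$. The output is $X^{\rm out}=X_i^t$, where $i$ is uniform and $t\in\{0,\dots,T\}$ has probability proportional to $(1-\eta\mu/2)^{-t}$. We take $\mu=0$ in the non-convex case.

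**Theorem 2.** *Assume (A2)–(A4) and let*

$$\Gamma_\star=\frac{\sigma_\star}{\sqrt\gamma}+\frac{\zeta_\star}{\gamma}.$$

*In each case below there is a constant stepsize for which RangeGossip has the stated guarantee.*

- ***Non-convex:*** $\mathbb E\|\nabla f(X^{\rm out})\|^2\le\varepsilon$ *with*
$$T=O\Big(F_0\Big[\frac{L\sigma^2}{n\varepsilon^2}+\frac{L\Gamma_\star}{\varepsilon^{3/2}}+\frac{L_\star}{\gamma\varepsilon}\Big]\Big).$$
- ***Convex:*** *under (A1) with $\mu=0$, $\mathbb Ef(X^{\rm out})-f(X^\star)\le\varepsilon$ with*
$$T=O\Big(R_0^2\Big[\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\Gamma_\star}{\varepsilon^{3/2}}+\frac{L_\star}{\gamma\varepsilon}\Big]\Big).$$
- ***Strongly convex:*** *under (A1) with $\mu>0$, $\mathbb Ef(X^{\rm out})-f(X^\star)\le\varepsilon$ with*
$$T=O\Big(\Big[\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt L\,\Gamma_\star}{\mu\sqrt\varepsilon}+\frac{L_\star}{\gamma\mu}\Big]\log\Big(1+\frac{\mu R_0^2}{\varepsilon}\Big)\Big).$$

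*The same bounds hold for the mean model. They also hold for any $P$-accurate compressors, with $L_P,\sigma_P,\zeta_P$ in place of the starred constants.*

Vogels et al. derive their rates by inserting the gap $\rho\delta$ into the bounds of Koloskova et al. (2020). Substituting the upper bounds in (2) into Theorem 2 recovers those rates. In general, $\delta$ appears in none of the three terms. Section 6 gives problems on which the starred constants are $O(1)$ while $1/\delta$ is arbitrarily large. As usual, the theoretical stepsize depends on the constants in the bound.

**Faster mixing.** If the workers can use a spanning tree, they can apply Algorithm 1 to the whole disagreement at once. This also needs no model-sized state beyond the model and its mini-batch gradient.

**Corollary 1.** *Let $p\ge q$. Given a spanning tree of depth $\tau$, the variant in Appendix B attains the round complexities of Theorems 1 and 2 with $1/\gamma$ replaced by $2\tau$. A breadth-first tree has $\tau=O(\gamma^{-1/2}\log n)$.*

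Consensus then takes $O(\frac mk\gamma^{-1/2}\log n\log\frac1\varepsilon)$ rounds. Up to logarithms, this matches the bound of Ascent-gossip when $m=r$ and improves it by $r/m$ otherwise.

### 5.3 Lower bounds

Call a compression rule *one-sided* if all its maps have the form $D\mapsto\Pi D$, or all have the form $D\mapsto D\Pi$, for orthogonal projectors $\Pi$ of rank at most $k$. The projectors may vary over edges and time, and may be chosen with full knowledge of the problem and the past. This includes random projections with any tuned distribution, the truncated SVD, the PowerGossip compressor with an even number of steps, and Algorithm 1.

Fix $L,F_0>0$ and any nonzero spectrum $b\in[0,\infty)^r$. Let $\operatorname{diag}(b)$ be the corresponding $p\times q$ matrix. We use two problems with $f(X)=\frac L2\|X\|^2$ and $f(X^0)=F_0$.

- **(H) Heterogeneity.** $W$ is any matrix satisfying (A4), and $\phi$ is an eigenvector for $\lambda_2$ with $\frac1n\sum_i\phi_i^2=1$. Gradients are exact, and $f_i(X)=f(X)-\phi_i\langle\operatorname{diag}(b),X\rangle$.
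- **(N) Noise.** $W=(1-2\gamma)I+\frac{2\gamma}n\mathbf 1\mathbf 1^\top$ with $\gamma\le\frac12$, and every $f_i$ equals $f$. Only worker 1 has gradient noise, equal to $-\sqrt n\operatorname{diag}(b_1\omega_1,\dots,b_r\omega_r)$ for independent uniform signs $\omega_j$.

**Theorem 3.** *Run (1) on (H) or (N) with any one-sided rule and any constant stepsize $0<\eta\le1/(2L)$. Let $\varepsilon<\min\{LF_0/8,\ \gamma\delta^2\|b\|^2/4096\}$. If the uniformly sampled output satisfies $\mathbb E\|\nabla f(X^{\rm out})\|^2\le\varepsilon$, then*

$$T\ge\frac{LF_0\,\Gamma_\star}{256\,\varepsilon^{3/2}}.$$

This is the middle term of the non-convex rate, up to an absolute constant. The match holds for every spectrum and rank, and in case (H) on every network. The theorem concerns the choice of compressor in (1), with the stepsize and output conventions of Theorem 2. It is not a lower bound for all decentralized algorithms.

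## 6 Analysis of examples

**Decaying spectra.** The starred constants have explicit bounds.

**Proposition 1.** *Suppose that for all $i,X,Y$:*

- *the gradient noise $N$ satisfies $\mathbb E[N^\top N]\preceq\Sigma$;*
- *the matrices $Z_i=\nabla f_i(X)-\nabla f(X)$ satisfy $\frac1n\sum_iZ_i^\top Z_i\preceq Z$;*
- *$\|(\nabla f_i(X)-\nabla f_i(Y))H^{-1}\|\le\|X-Y\|$, where $H\succ0$.*

*Then*

$$\sigma_\star^2\le\operatorname{tr}\Sigma+\frac{(\operatorname{tr}\Sigma^{1/2})^2}{k},\qquad\zeta_\star^2\le\operatorname{tr}Z+\frac{(\operatorname{tr}Z^{1/3})^3}{k^2},\qquad L_\star\le\max\Big\{\|H\|_{\rm op},\frac{\operatorname{tr}H}k\Big\}.$$

*In particular, let $F_i(X,(a,y))=\ell(Xa,y)$, where $\ell(\cdot,y)$ is $g$-Lipschitz and $\beta$-smooth. If $\mathbb E[aa^\top]\preceq C$ on every worker for some $C\succ0$, one may take $\Sigma=Z=g^2C$ and $H=\beta\|C\|_{\rm op}^{1/2}C^{1/2}$.*

Consider softmax regression, where $g,\beta=O(1)$, with $p\ge q$, $k=1$ and $\lambda_j(C)\le j^{-s}$. For $s>3$, all three starred constants are $O(1)$. For fixed $F_0$ and $R_0$, the convex and non-convex rates are then independent of the dimension. At the same message size, the bounds for PowerGossip and MoTEF grow linearly in $q$. For every $s>1$, Proposition 1 still saves a power of $q$ over the factors $q,\sqrt q,q$ in (2).

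**Random projections, the SVD and warm starts.** A better approximation in each round can give a worse result over time.

**Proposition 2.** *Let $n=2$, $W_{12}=\frac12$, $p=q\ge3$ and $k=1$. Let $f_1(X)=-f_2(X)=-\langle B,X\rangle$ with $B=\operatorname{diag}(1,q^{-3/2},\dots,q^{-3/2})$. With exact gradients and a common start, the time average of $\mathbb E\|\Delta^t\|^2$ behaves as follows as $T\to\infty$.*

| Compressor | Disagreement |
|---|---|
| Warm-started power iteration, in exact arithmetic | unbounded |
| Isotropic random projection | $\Omega(q^2\eta^2)$ |
| Truncated SVD | $\Omega(q\eta^2)$ |
| Algorithm 1 | $O(\eta^2)$ |

*Here the SVD breaks ties in favor of coordinate vectors, and power iteration keeps its previous vector whenever a product vanishes.*

## 7 Conclusion

Restarting power iteration from a Gaussian matrix in every round makes low-rank gossip adapt to the spectrum of the problem, with no extra memory or hyperparameters. The resulting rates contain those of PowerGossip, can be independent of the compression ratio, and have an optimal drift term among one-sided projection rules.

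There is no gain for flat spectra. The heterogeneity term also remains, and Theorem 3 shows that changing the projection rule cannot remove it. We leave open whether methods that correct for heterogeneity with additional buffers can be made equally adaptive.

## References

- M. Ammar and J. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 1985.
- Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
- F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
- M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024. arXiv:2208.09585.
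- A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- K. Huang and S. Pu. CEDAS: A compressed decentralized stochastic gradient method with improved convergence. arXiv:2301.05872, 2023.
- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- R. Islamov, Y. Gao and S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
- A. Koloskova, S. Stich and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
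- M. Olson. The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice. *Proc. AMS*, 1971.
- M. Safaryan, F. Hanzely and P. Richtárik. Smoothness matrices beat smoothness constants. arXiv:2102.07245, 2021.
- T. Vogels, S. P. Karimireddy and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.
- T. Vogels, S. P. Karimireddy and M. Jaggi. Practical low-rank communication compression in decentralized deep learning. *NeurIPS*, 2020. arXiv:2008.01425.
- H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.
- S. Xie, C. Chen and K. Yuan. From PowerSGD to PowerSGD+. arXiv:2509.11254, 2025.
- S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint, 2023.

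## A Compressed consensus (Proof of Theorem 1)

**Proof of Lemma 1.** Let $\Pi=UU^\top$. Left multiplication by $\Pi$ is an orthogonal projection for every $\langle\cdot,\cdot\rangle_P$. Let $Q$ be the projector onto the row space of $D$, so that $DQ=D$. Put

$$\alpha=\frac1{2k+1},\qquad Y=\alpha DGG^\top QP.$$

Since $\Pi Y=Y$, expanding $\|\Pi D-Y\|_P^2\ge0$ gives

$$\|\Pi D\|_P^2\ge2\langle D,Y\rangle_P-\|Y\|_P^2.$$

The inner product equals $\alpha\operatorname{tr}(DQGG^\top D^\top)=\alpha\|DG\|^2$, which has mean $\alpha k\|D\|^2$.

The matrix $S=QPQ$ satisfies $S\preceq I$, and $\operatorname{tr}S\le k$ by Ky Fan's maximum principle. A standard Gaussian vector $z$ has $\mathbb E[zz^\top Szz^\top]=2S+(\operatorname{tr}S)I$. Summing over pairs of columns of $G$,

$$\mathbb E[GG^\top SGG^\top]=k(k+1)S+k(\operatorname{tr}S)I\preceq k(2k+1)I.$$

Hence $\mathbb E\|Y\|_P^2=\alpha^2\,\mathbb E\operatorname{tr}(DGG^\top SGG^\top D^\top)\le\alpha k\|D\|^2$. It follows that $\mathbb E\|\Pi D\|_P^2\ge\alpha k\|D\|^2$. ∎

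Define $(\mathcal K_t\mathbf X)_i=\frac12\sum_jW_{ij}\mathcal C_{ij}^t(X_i-X_j)$. The gossip part of (1) is $I-\mathcal K_t$.

**Lemma 2 (Effect of one round).** *For $P$-accurate compressors, $I-\mathcal K_t$ preserves the mean and fixes constant tuples. Moreover,*

$$\|(I-\mathcal K_t)\Delta^t\|\le\|\Delta^t\|,\qquad\mathbb E_t\|(I-\mathcal K_t)\Delta^t\|_P^2\le\|\Delta^t\|_P^2-\frac\gamma3\|\Delta^t\|^2.$$

*Proof.* Constant tuples have zero differences, and the two contributions of each edge cancel in the mean. In either inner product,

$$\langle\mathbf X,\mathcal K_t\mathbf Y\rangle=\frac1{2n}\sum_{i<j}W_{ij}\big\langle\mathcal C_{ij}^t(X_i-X_j),\,\mathcal C_{ij}^t(Y_i-Y_j)\big\rangle.\tag{4}$$

Without the compressors, this is the bilinear form of $(I-W)/2$. That matrix has eigenvalues in $[0,1]$, and in $[\gamma,1]$ on mean-zero tuples. Projections do not increase norms, so $\mathcal K_t$ is self-adjoint with $0\preceq\mathcal K_t\preceq I$ in both inner products.

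Thus $(I-\mathcal K_t)^2\preceq I-\mathcal K_t\preceq I$. This gives the first inequality. The second follows from (4) and (A5), because

$$\mathbb E_t\langle\Delta^t,\mathcal K_t\Delta^t\rangle_P\ge\frac13\cdot\frac1{2n}\sum_{i<j}W_{ij}\|\Delta_i^t-\Delta_j^t\|^2\ge\frac\gamma3\|\Delta^t\|^2.\qquad∎$$

**Lemma 3 (Allocating the budget).** *For $M\succeq0$ and $s\in\{1,2\}$,*

$$\inf_{P\in\mathcal P_k}\operatorname{tr}(MP^{-s})\le\operatorname{tr}M+k^{-s}\big(\operatorname{tr}M^{1/(s+1)}\big)^{s+1}.$$

*Proof.* Suppose first that $M\succ0$, with eigenvalues $m_j$, and let $c=\sum_jm_j^{1/(s+1)}$. In the same eigenbasis, take $P_j=\min\{1,km_j^{1/(s+1)}/c\}$. Then $P\in\mathcal P_k$ and $m_jP_j^{-s}\le m_j+(c/k)^sm_j^{1/(s+1)}$. Sum over $j$. For singular $M$, apply this to $M+\epsilon I$ and let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Inequality (3) is Lemma 2, and Lemma 1 makes it valid for all $P\in\mathcal P_k$.

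RangeGossip multiplies differences only from the left, so the rows of every $\Delta_i^t$ stay in the range of $M$. All differences therefore have rank at most $m$. By Lemma 1, the compressors are $(k/m)I$-accurate along the run. Inequality (3) with this weight gives the linear rate.

For the other bound, sum (3) over $t=0,\dots,T$. As $\|\Delta^t\|$ is nonincreasing,

$$\frac\gamma3(T+1)\,\mathbb E\|\Delta^T\|^2\le\|\Delta^0\|_P^2=\operatorname{tr}(MP^{-1}).$$

Apply Lemma 3 with $s=1$. ∎

## B Compressed optimization (Proof of Theorem 2)

We first show that one weight is nearly optimal for all three constants. Averaging three weights is not enough, because $P\mapsto P^{-2}$ does not reverse the Loewner order. We use their supremum in the spectral order of Olson (1971).

**Lemma 4 (Merging weights).** *Some $P\in\mathcal P_k$ satisfies $L_P\le6L_\star$, $\sigma_P\le6\sigma_\star$ and $\zeta_P\le6\zeta_\star$.*

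*Proof.* Choose $P_1,P_2,P_3\in\mathcal P_k$ that attain the three infima within a factor 2. If an infimum is zero, then by (2) that constant vanishes for every weight.

For $x\ge0$, let $Q_a(x)$ be the spectral projector of $P_a$ for eigenvalues greater than $x$. Let $Q(x)$ project onto the sum of the three ranges. The $Q(x)$ form a decreasing, right-continuous step function. They are therefore the corresponding spectral projectors of the weight $\tilde P=\int_0^1Q(x)\,dx$. Since $Q(x)\succeq Q_a(x)$, for $s\in\{1,2\}$ and each $a$,

$$\tilde P^{-s}=\int_0^\infty sx^{-s-1}(I-Q(x))\,dx\preceq P_a^{-s}.$$

The $r$ largest eigenvalues of $\tilde P$ sum to

$$\int_0^1\min\{r,\operatorname{rank}Q(x)\}\,dx\le\sum_{a=1}^3\int_0^1\min\{r,\operatorname{rank}Q_a(x)\}\,dx\le3k.$$

Take $P=\tilde P/3$. ∎

By Lemmas 1 and 4, it suffices to prove Theorem 2 for $P$-accurate compressors with a fixed $P$. Write

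$$d_t=\|\Delta^t\|,\qquad\Gamma^2=\frac{\sigma_P^2}\gamma+\frac{14\zeta_P^2}{\gamma^2}.$$

Throughout, we assume $\eta L_P\le\gamma/30$, which implies $\eta L\le1/30$.

**Lemma 5 (Drift).** *We have*

$$\mathbb E_t\|\Delta^{t+1}\|_P^2\le\|\Delta^t\|_P^2-\frac\gamma6d_t^2+\eta^2\gamma\Gamma^2.$$

*Consequently, $\frac1{T+1}\sum_{t=0}^T\mathbb Ed_t^2\le6\eta^2\Gamma^2$.*

*Proof.* Let $\mathbf B$ be the tuple $(\nabla f_i(X_i^t))_i$ and $\mathbf N$ the tuple of gradient noises, each with its mean over the workers subtracted. Then

$$\Delta^{t+1}=(I-\mathcal K_t)\Delta^t-\eta\mathbf B-\eta\mathbf N.$$

Subtracting the mean does not increase norms. Comparing each gradient with its value at $\bar X^t$ gives

$$\|\mathbf B\|_P\le\|\mathbf BP^{-1}\|\le L_Pd_t+\zeta_P.$$

Given the past and $\mathcal K_t$, the noise $\mathbf N$ has mean zero and second moment at most $\sigma_P^2$ in $\|\cdot\|_P$. By the first inequality of Lemma 2,

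$$|\langle(I-\mathcal K_t)\Delta^t,\mathbf B\rangle_P|=|\langle(I-\mathcal K_t)\Delta^t,\mathbf BP^{-1}\rangle|\le d_t(L_Pd_t+\zeta_P).$$

The second inequality of Lemma 2 now yields

$$\mathbb E_t\|\Delta^{t+1}\|_P^2\le\|\Delta^t\|_P^2-\frac\gamma3d_t^2+2\eta d_t(L_Pd_t+\zeta_P)+2\eta^2(L_P^2d_t^2+\zeta_P^2)+\eta^2\sigma_P^2.$$

The first claim follows from $2\eta L_P+2\eta^2L_P^2\le\gamma/12$, from $2\eta d_t\zeta_P\le\frac\gamma{12}d_t^2+12\eta^2\zeta_P^2/\gamma$, and from $\gamma\le1$. Summing over $t$ with $\Delta^0=0$ gives the second. ∎

The remaining steps are standard descent arguments for the mean model (Koloskova et al., 2020). Let $g_t=\frac1n\sum_i\nabla f_i(X_i^t)$, so that $\|g_t-\nabla f(\bar X^t)\|\le Ld_t$. The mean moves by $-\eta g_t$ plus centered noise of variance at most $\eta^2\sigma^2/n$.

**Non-convex case.** Smoothness and $\eta L\le1$ give

$$\mathbb E_tf(\bar X^{t+1})\le f(\bar X^t)-\frac\eta2\|\nabla f(\bar X^t)\|^2+\frac{\eta L^2}2d_t^2+\frac{L\eta^2\sigma^2}{2n}.$$

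Also, $\frac1n\sum_i\|\nabla f(X_i^t)\|^2\le2\|\nabla f(\bar X^t)\|^2+2L^2d_t^2$. Summing and applying Lemma 5,

$$\mathbb E\|\nabla f(X^{\rm out})\|^2\le\frac{4F_0}{\eta(T+1)}+\frac{2L\eta\sigma^2}n+24L^2\eta^2\Gamma^2,$$

and the same bound holds for the mean model. Each term is at most $\varepsilon/3$ when

$$\frac1\eta=\max\Big\{\frac{30L_P}\gamma,\ \frac{6L\sigma^2}{n\varepsilon},\ L\Gamma\sqrt{\frac{72}\varepsilon}\Big\},\qquad T+1\ge\frac{12F_0}{\eta\varepsilon}.$$

**Convex and strongly convex cases.** Put $R_t=\|\bar X^t-X^\star\|$ and $e_t=f(\bar X^t)-f(X^\star)$. Apply (A1) at $X_i^t$ and smoothness between $X_i^t$ and $\bar X^t$, then average over $i$. This gives

$$\langle g_t,\bar X^t-X^\star\rangle\ge e_t+\frac\mu2R_t^2-\frac L2d_t^2.$$

Together with $\|g_t\|^2\le4Le_t+2L^2d_t^2$, we obtain

$$\mathbb E_tR_{t+1}^2\le(1-\eta\mu)R_t^2-\eta e_t+2\eta Ld_t^2+\frac{\eta^2\sigma^2}n.\tag{5}$$

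Next, take a unit matrix $E$ with $EP^{-1}=\|P^{-1}\|_{\rm op}E$. Averaging (A1) gives $\langle\nabla f(X^\star+E),E\rangle\ge\mu/2$. Since $\nabla f(X^\star)=0$,

$$L_P\ge\langle\nabla f(X^\star+E)P^{-1},E\rangle\ge\frac\mu2\|P^{-1}\|_{\rm op}.$$

With $a=\eta\mu/2$, it follows that $a\|\Delta^t\|_P^2\le\gamma d_t^2/30$. Lemma 5 then implies

$$\mathbb E_t\|\Delta^{t+1}\|_P^2\le(1-a)\|\Delta^t\|_P^2-\frac\gamma8d_t^2+\eta^2\gamma\Gamma^2.\tag{6}$$

Let $\Phi_t=R_t^2+\frac{24\eta L}\gamma\|\Delta^t\|_P^2$. Combining (5) and (6),

$$\mathbb E_t\Phi_{t+1}\le(1-a)\Phi_t-\eta\Big(e_t+\frac L2d_t^2\Big)+\frac{\eta^2\sigma^2}n+24\eta^3L\Gamma^2.$$

The quantity $e_t+\frac L2d_t^2$ bounds both $e_t$ and $\frac1n\sum_if(X_i^t)-f(X^\star)$. Multiply by $(1-a)^{-(t+1)}$ and sum to get

$$\mathbb Ef(X^{\rm out})-f(X^\star)\le\frac{R_0^2}{\eta A}+\frac{\eta\sigma^2}n+24\eta^2L\Gamma^2,\qquad A=\sum_{t=0}^T(1-a)^{-(t+1)}\ge\int_0^{T+1}\exp(as)\,ds.$$

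The last two terms are each at most $\varepsilon/3$ for

$$\frac1\eta=\max\Big\{\frac{30L_P}\gamma,\ \frac{3\sigma^2}{n\varepsilon},\ \Gamma\sqrt{\frac{72L}\varepsilon}\Big\}.$$

If $\mu=0$, so is the first term once $T+1\ge3R_0^2/(\eta\varepsilon)$. If $\mu>0$, it suffices that $T+1\ge\frac2{\eta\mu}\log\big(1+\frac{3\mu R_0^2}{2\varepsilon}\big)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Stack the $\Delta_i$ into an $np\times q$ matrix $\Delta$, and let all workers use the same $G$. Summing $X_iG$ up the tree and broadcasting the result gives worker $i$ the block $Y_i=\Delta_iG$ of $Y=\Delta G$.

A second pass computes $V=\sum_iY_i^\top X_i$. Since $\sum_iY_i=0$, we have $V=Y^\top\Delta$ and $VG=Y^\top Y$. In place of the gossip step, worker $i$ subtracts $Y_i(VG)^+V$, where $+$ denotes the pseudoinverse.

This preserves the mean and maps $\Delta$ to $(I-\Pi)\Delta$, where $\Pi$ projects onto the range of $\Delta G$. As $\operatorname{rank}\Delta\le q=r$, Lemma 1 and Pythagoras' theorem give the conclusions of Lemma 2 with $\gamma=1$. The row space of $\Delta$ does not grow either. The proofs above use no other property of the gossip step.

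One such step takes $4\tau$ exchanges, or $2\tau$ rounds. Meanwhile each worker averages $2\tau$ stochastic gradients, which divides $\sigma^2$ and $\sigma_P^2$ by $2\tau$. Multiplying the resulting iteration counts by $2\tau$ gives the claim.

The depth bound is the argument of Chung et al. (1994). A rescaled Chebyshev polynomial in $W$ of degree $O(\gamma^{-1/2}\log n)$ is within $1/(2n)$ of $\mathbf 1\mathbf 1^\top/n$ in operator norm. It has no zero entry, so its degree bounds the diameter. ∎

## C Lower bounds (Proof of Theorem 3)

Under a one-sided rule, each column (or each row) of the disagreement satisfies its own energy inequality. We bound each one in terms of the share of the budget it receives.

**Lemma 6 (One direction).** *Let $u$ be a unit vector in a Euclidean space, $s\ge0$, $x_0=0$, and*

$$x_{t+1}=(I-K_t)x_t+s\omega_tu,$$

*where the $K_t$ are random and self-adjoint with $0\preceq K_t\preceq\frac32I$. Put $a_t=\langle u,x_t\rangle$, $\nu_t=\langle u,K_tu\rangle$ and $\bar a=(\frac1T\sum_{t=1}^T\mathbb Ea_t^2)^{1/2}$. Suppose $\kappa\ge\frac1T(1+\sum_{t<T}\mathbb E\nu_t)$.*

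1. *If $\omega_t=1$ for all $t$, then $\bar a^2\ge s^2/(16\kappa^2)$.*
2. *If each $\omega_t$ is a uniform sign independent of $(x_t,K_t)$, then $\bar a^2\ge s^2/(128\kappa)$.*

*Proof.* Assume $s>0$. Let $y_t=(I-K_t)x_t$ and $w_t=\langle x_t,K_tx_t\rangle$. Then

$$\|y_t\|^2\le\|x_t\|^2-\tfrac12w_t,\qquad|\langle u,K_tx_t\rangle|\le\sqrt{\nu_tw_t}.\tag{7}$$

*Part 1.* We have $\|x_{t+1}\|^2=\|y_t\|^2+2sa_{t+1}-s^2$. Summing with (7),

$$\|x_T\|^2+\frac12\sum_{t<T}w_t\le2s\sum_{t=1}^Ta_t.$$

Summing the recursion for $a_t$ gives $sT\le\|x_T\|+\sum_{t<T}\sqrt{\nu_tw_t}$. By Cauchy–Schwarz,

$$s^2T^2\le\mathbb E\Big[1+2\sum_{t<T}\nu_t\Big]\;\mathbb E\Big[\|x_T\|^2+\frac12\sum_{t<T}w_t\Big]\le2T\kappa\cdot2sT\bar a.$$

*Part 2.* For $\lambda>0$, let $\psi(a)=a^2$ if $|a|\le\lambda$ and $\psi(a)=2\lambda|a|-\lambda^2$ otherwise. This function is convex and $2\lambda$-Lipschitz. Define

$$V(x)=\psi(\langle u,x\rangle)-\tfrac14\|x\|^2\le2\lambda\|x\|-\tfrac14\|x\|^2\le4\lambda^2.$$

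By (7),

$$V(y_t)-V(x_t)\ge-2\lambda\sqrt{\nu_tw_t}+\tfrac18w_t\ge-8\lambda^2\nu_t.$$

Put $c_t=\langle u,y_t\rangle$. On average, adding the noise raises the squared norm by $s^2$ and does not lower $\psi$. If $|c_t|+s\le\lambda$, it raises $\psi$ by exactly $s^2$ on average. The indicator of this event is at least $1-2(c_t^2+s^2)/\lambda^2$, and $\mathbb Ec_t^2+s^2=\mathbb Ea_{t+1}^2$. Hence

$$\mathbb E[V(x_{t+1})-V(y_t)]\ge s^2\Big(\frac34-\frac{2\,\mathbb Ea_{t+1}^2}{\lambda^2}\Big).$$

Summing both estimates over $t<T$ gives $\frac34-2\bar a^2/\lambda^2\le8\lambda^2\kappa/s^2$. Choose $\lambda^2=s^2/(32\kappa)$ to obtain $\bar a^2\ge\lambda^2/4$. ∎

**Proof of Theorem 3.** Put $\theta=\eta L\le\frac12$. The accuracy condition reads

$$\varepsilon\ge\frac{L^2}{T+1}\sum_{t=0}^T\mathbb E\big(\|\bar X^t\|^2+\|\Delta^t\|^2\big).\tag{8}$$

*The mean.* We have $\mathbb E\bar X^t=(1-\theta)^tX^0$, and $(1-\theta)^{2t}\ge\frac12$ for $t\le1/(4\theta)$. So (8) implies $\varepsilon\ge LF_0\min\{1,\frac1{4\theta(T+1)}\}$. Since $\varepsilon<LF_0/8$, we get $T+1\ge LF_0/(4\theta\varepsilon)\ge4$, and therefore

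$$T\ge\frac{LF_0}{8\theta\varepsilon}\ge\frac1\theta.\tag{9}$$

*The disagreement.* Suppose the rule projects from the left. For right projections, use rows in place of columns below.

In case (H), let $c=1$ and $\omega_j^t=1$. In case (N), write $\sqrt n(\mathbf e_1-\mathbf 1/n)=c\phi$ with $c=\sqrt{1-1/n}$. In both cases $c^2\ge\frac12$, and $\phi$ is an eigenvector for $\lambda_2$ with $\frac1n\sum_i\phi_i^2=1$.

For $j\le r$, the tuple $x_t=(\Delta_i^t\mathbf e_j)_i$ of $j$-th columns obeys

$$x_{t+1}=(I-\mathcal K_t-\theta I)x_t+\eta cb_j\omega_j^tu_j,\qquad u_j=(\phi_i\mathbf e_j)_i.$$

By (4), $0\preceq\mathcal K_t\preceq I$ and

$$\langle u_j,\mathcal K_tu_j\rangle=\frac1{2n}\sum_{i<l}W_{il}(\phi_i-\phi_l)^2\,(\Pi_{il}^t)_{jj}.$$

The coefficients $\frac1{2n}W_{il}(\phi_i-\phi_l)^2$ sum to $\gamma$. Each projector has diagonal entries in $[0,1]$ and trace at most $k$. Consequently,

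$$\frac1T\sum_{t<T}\mathbb E\langle u_j,\mathcal K_tu_j\rangle=\gamma\pi_j,\qquad\pi_j\in[0,1],\qquad\sum_{j\le r}\pi_j\le k.$$

By (9), Lemma 6 applies with $K_t=\mathcal K_t+\theta I$ and $\kappa_j=\gamma\pi_j+2\theta$. Together with (8) and $T/(T+1)\ge\frac12$, it yields

$$\text{(H):}\quad\varepsilon\ge\frac{\theta^2}{32}\sum_j\frac{b_j^2}{\kappa_j^2},\qquad\qquad\text{(N):}\quad\varepsilon\ge\frac{\theta^2}{512}\sum_j\frac{b_j^2}{\kappa_j}.\tag{10}$$

If $\theta\ge\gamma\delta/2$, then $\kappa_j\le4\theta/\delta$. Either inequality in (10) would then give $\varepsilon\ge\gamma\delta^2\|b\|^2/4096$, which is excluded. Thus $\theta<\gamma\delta/2$.

Let $P$ be diagonal, with $P_j=(\pi_j+\delta)/2$ for $j\le r$ and $P_j=\delta/2$ otherwise. Then $P\in\mathcal P_k$ and $\kappa_j\le2\gamma P_j$.

In case (H), $\sigma_\star=0$ and $\sum_jb_j^2/P_j^2=\zeta_P^2\ge\zeta_\star^2$. In case (N), $\zeta_\star=0$ and $\sum_jb_j^2/P_j=\sigma_P^2\ge\sigma_\star^2$. In both cases (10) gives $\varepsilon\ge\theta^2\Gamma_\star^2/1024$. Substituting $\theta\le32\sqrt\varepsilon/\Gamma_\star$ into (9) completes the proof. ∎

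## D Examples (Proofs of Propositions 1 and 2)

**Proof of Proposition 1.** We have $\sigma_P^2\le\operatorname{tr}(\Sigma P^{-1})$ and $\zeta_P^2\le\operatorname{tr}(ZP^{-2})$, so Lemma 3 gives the first two bounds. For the third, take $P=H/\max\{\|H\|_{\rm op},\operatorname{tr}H/k\}$.

In the linear model, $\nabla F_i=\nabla\ell(Xa,y)\,a^\top$, so $\mathbb E[\nabla F_i^\top\nabla F_i]\preceq g^2C$. This second moment is the sum of the noise covariance and $\nabla f_i^\top\nabla f_i$, so it dominates both. Centering over the workers can only decrease $\frac1n\sum_i\nabla f_i^\top\nabla f_i$. Hence $\Sigma=Z=g^2C$ is valid.

Finally, $\nabla f_i(X)-\nabla f_i(Y)=\mathbb E[wa^\top]$ with $\|w\|\le\beta\|(X-Y)a\|$. For any matrix $V$, Cauchy–Schwarz gives

$$\langle\mathbb E[wa^\top]C^{-1/2},V\rangle\le(\mathbb E\|w\|^2)^{1/2}(\mathbb E\|VC^{-1/2}a\|^2)^{1/2}\le\beta\|C\|_{\rm op}^{1/2}\|X-Y\|\,\|V\|.\qquad∎$$

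**Proof of Proposition 2.** Here $\gamma=\frac12$. The matrix $D_t=\Delta_1^t=-\Delta_2^t$ satisfies $D_0=0$ and

$$D_{t+1}=D_t-\tfrac12\mathcal C(D_t)+\eta B.$$

*Warm start.* Let $S$ be the span of $\mathbf e_1$ and the initial vector. The matrix $B$ preserves $S$ and equals $q^{-3/2}I$ on $S^\perp\ne\{0\}$. By induction, $D_t$ is block diagonal for $S\oplus S^\perp$, and all power iterates lie in $S$. The block on $S^\perp$ is never averaged, so it equals $t\eta q^{-3/2}I$.

*Random projection.* We have $\mathbb E_t\mathcal C(D_t)=D_t/q$, so $\mathbb ED_t\to2q\eta B$. Jensen's inequality gives $\liminf_t\mathbb E\|D_t\|^2\ge4q^2\eta^2$.

*Truncated SVD.* The matrix $D_t$ stays diagonal and nonnegative, and its first entry is at least $\eta$ for $t\ge1$. Every other entry grows steadily, and from round 1 on it is halved only when it is at least as large as the first. Eventually all entries remain at least $\eta/2$, so $\|D_t\|^2\ge q\eta^2/4$.

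*Algorithm 1.* The weight $P=\operatorname{diag}(\frac12,\frac1{2q},\dots,\frac1{2q})\in\mathcal P_1$ has $L_P=\sigma_P=0$ and $\zeta_P^2\le8$. Lemma 5 gives the bound $O(\eta^2)$. ∎
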